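\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\begin{document}

\title{A hitting time proof of the spread lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spread lemma says that if a collection of sets of size at most $k$, where $k\ge2$, supports an $R$-spread probability measure, then a random set of density at least $C(\log k)/R$ contains a member of the collection with probability at least $0.9$. The standard proofs, including the short ones descended from the work of Park and Pham, establish a probabilistic estimate for one round of sprinkling and then iterate it.

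We give a proof with a single first moment estimate, which is not iterated. We reveal the random set in batches, stop when it first contains a member of the collection, and count subsets of one set determined at that moment. The proof is elementary and self-contained, and gives $C=20$ for logarithms to base two. It also proves the Park--Pham theorem (the Kahn--Kalai conjecture).
\end{abstract}

\maketitle

\section{Introduction}

The subject of this note is the ``spread lemma,'' which gives a sufficient condition for a random set to contain a member of a prescribed collection. It originates in the work of Alweiss, Lovett, Wu, and Zhang on sunflowers \cite{ALWZ}. Frankston, Kahn, Narayanan, and Park \cite{FKNP} sharpened it in order to prove Talagrand's fractional version \cite{Talagrand} of the Kahn--Kalai conjecture \cite{KK}.

Those two papers argue by counting. Rao \cite{RaoCoding} and Tao \cite{Tao} then gave information-theoretic treatments, and Mossel, Niles-Weed, Sun, and Zadik \cite{MNSZ} gave a proof by a planted model and a truncated second moment. The simplest proofs we know of come from the minimum fragments of Park and Pham \cite{PP}; see Tran and Vu \cite{TV}, Park and Vondr\'ak \cite{PV}, and Rao \cite{RaoStory}. All these arguments have two parts. The first shows that a random set of density $O(1/R)$ typically shrinks the sets under consideration by a constant factor. The second repeats this step, while controlling what each repetition does to the collection or to the measure.

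Here we show that one probabilistic estimate is enough. The idea is to do the counting at a \emph{hitting time}. The random process then identifies the round that matters, and there is no need to analyze the rounds one at a time. The other ingredients are adapted from earlier proofs, as we explain in \S\ref{ss:compare}.

\subsection{The spread lemma}
Throughout, $X$ is a finite set and $\log$ denotes the logarithm to base two. For $p\in[0,1]$ we write $\bV\sim\Q_p$ if $\bV$ is a random subset of $X$ whose elements are chosen independently, each with probability $p$.

\begin{definition}
Let $R>1$. A probability measure $\pi$ on subsets of $X$ is \emph{$R$-spread} if a sample $\bA\sim\pi$ satisfies
\[
\pi(T\subseteq\bA)\le R^{-|T|}\qquad\text{for all }T\subseteq X\,.
\]
\end{definition}

We prove the lemma in the form of the main theorem of \cite{MNSZ}, with an explicit constant.

\begin{theorem}[spread lemma]\label{t:main}
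Let $k\ge2$, and let $\sA$ be a collection of subsets of $X$, each of size at most $k$, which supports an $R$-spread probability measure. If $20(\log k)/R\le p\le1$, then with probability at least $0.9$ the set $\bV\sim\Q_p$ contains a member of $\sA$.
\end{theorem}

Section~\ref{s:proof} contains the entire proof, and uses no outside results. Section~\ref{s:comments} compares it with earlier proofs, and shows that it also yields two known strengthenings of the theorem.

\section{Proof of Theorem~\ref{t:main}}\label{s:proof}

We establish the following quantitative statement.

\begin{theorem}\label{t:quant}
Let $\sA$ be a collection of subsets of $X$, each of size at most $k$, which supports an $R$-spread probability measure $\pi$. Let $m$ be a positive integer with $2^m>k$. If $4m/R\le p\le1$, then
\[
\Q_p(\bV\text{ contains no member of }\sA)\le\frac{m}{pR}\,.
\]
\end{theorem}

We may assume $\emptyset\notin\sA$, since otherwise the left-hand side is zero.

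\subsection{The hitting time}

Fix a linear order on $\sA$. For $U,W\subseteq X$ such that $W$ contains a member of $\sA$, let $B(U,W)$ be the member contained in $W$ that has the fewest elements outside $U$, with ties broken by the fixed order. Discarding other candidates does not change the winner, so
\begin{equation}\label{e:shrink}
B(U,W)\subseteq W'\subseteq W
\quad\Longrightarrow\quad
B(U,W')=B(U,W)\,.
\end{equation}

A \emph{labelling} is a map $L:X\to\{1,\dots,m,\infty\}$. We think of $L(x)$ as the arrival time of $x$, and write $V_j=\{x:L(x)\le j\}$ for $0\le j\le m$. We say that $L$ \emph{fails} if $V_m$ contains no member of $\sA$, and in this case we put $M(L)=\emptyset$. Otherwise, the \emph{hitting time} $\tau$ is the least $j$ for which $V_j$ contains a member of $\sA$, and we put
\[
M(L)=B(V_{\tau-1},V_\tau)\setminus V_{\tau-1}\,.
\]
Thus $M(L)$ is a smallest set of arrivals at time $\tau$ that completes a member of $\sA$. A \emph{majority} of $L$ is a set $T\subseteq M(L)$ with $|T|>|M(L)|/2$.

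\subsection{Planting a majority}

Call a set $T$ \emph{plantable} in $L$ if, for some $j\in\{1,\dots,m\}$, changing all the labels on $T$ to $j$ produces a labelling of which $T$ is a majority. The next lemma is deterministic.

\begin{lemma}\label{l:plant}
If $L$ fails, then every $A\in\sA$ has a subset that is plantable in $L$.
\end{lemma}

\begin{proof}
For $1\le j\le m$ let
\[
B_j=B(V_{j-1},V_j\cup A)\,,\qquad
n_j=|B_j\setminus V_{j-1}|\,,\qquad
T_j=B_j\setminus V_j\subseteq A\,.
\]
We have $n_1\le k$. For $j<m$ we have $n_{j+1}\le|T_j|$, because $B_j$ is a candidate for $B_{j+1}$. If $|T_j|\le n_j/2$ held for every $j$, we would get $|T_m|\le k/2^m<1$, so that $B_m\subseteq V_m$ and $L$ would not fail. Hence $|T_j|>n_j/2$ for some $j$.

Change the labels on this $T_j$ to $j$. They were all greater than $j$, so $V_{j-1}$ is unchanged and still contains no member of $\sA$. The set $V_j$ becomes $V_j\cup T_j$, and
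\[
B_j\subseteq V_j\cup T_j\subseteq V_j\cup A\,.
\]
The new labelling $L'$ therefore has hitting time $j$, and \eqref{e:shrink} gives $M(L')=B_j\setminus V_{j-1}$. This set has size $n_j$ and contains $T_j$, so $T_j$ is a majority of $L'$.
\end{proof}

\subsection{First moment calculation}

\begin{proof}[Proof of Theorem~\ref{t:quant}]
Put $q=p/m$, so that $qR\ge4$. Let $\bL$ be the random labelling with independent labels, each taking every value $1,\dots,m$ with probability $q$, and the value $\infty$ with probability $1-p$. Its set $V_m$ has law $\Q_p$, so we must bound $\PP(\bL\text{ fails})$.

Whether a fixed set $T$ is plantable depends only on the labels outside $T$. Given such labels for which it is plantable, with a value $j$ say, all of $T$ receives the label $j$ with probability $q^{|T|}$. Hence
\[
\PP(T\text{ is a majority of }\bL)\ge q^{|T|}\,\PP(T\text{ is plantable in }\bL)\,.
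\]
Apply Lemma~\ref{l:plant} to a sample $\bA\sim\pi$ independent of $\bL$. A union bound and the spread condition give
\begin{equation}\label{e:first}
\PP(\bL\text{ fails})
\le\sum_{T\subseteq X}R^{-|T|}\,\PP(T\text{ is plantable in }\bL)
\le\E\Bigg[\sum_{T\text{ a majority of }\bL}(qR)^{-|T|}\Bigg]\,.
\end{equation}
Let $n=|M(\bL)|$. If $n=0$ there are no majorities. Otherwise there are at most $2^{n-1}$, since two complementary subsets of $M(\bL)$ cannot both be majorities, and each has size at least $(n+1)/2$. So the last sum in \eqref{e:first} is always at most
\[
2^{n-1}(qR)^{-(n+1)/2}
=\frac1{qR}\bigg(\frac4{qR}\bigg)^{(n-1)/2}
\le\frac1{qR}=\frac m{pR}\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $m=\lfloor\log k\rfloor+1$. Then $2^m>k$, and $m\le2\log k$ because $k\ge2$. Thus $pR\ge10m$, and Theorem~\ref{t:quant} bounds the failure probability by $0.1$.
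\end{proof}

\section{Comments}\label{s:comments}

\subsection{Relation to earlier proofs}\label{ss:compare}

Several ideas in Section~\ref{s:proof} are borrowed. Adding part of $A$ to the random set, and recovering information about it from a canonically chosen member of $\sA$ in the union, goes back to \cite{ALWZ,FKNP}. Its interpretation as planting is from \cite{MNSZ}. The sets $T_j$ are variants of the minimum fragments of \cite{PP}. That paper also contains the dichotomy behind Lemma~\ref{l:plant}: a fragment is either smaller by a constant factor, or large enough that one can afford to specify it as a subset of the canonical member.

The closest argument we know is Rao's \cite[\S3]{RaoStory}. He follows the least value of $|B\setminus V_j|$, over members $B\subseteq V_j\cup A$, along a nested sequence of random sets. He also decodes from a member with the fewest unexposed elements. His estimate concerns one round, conditional on the past, and is then applied repeatedly. Lowering the labels of a multilevel random set is also an existing technique. It appears in work on selector processes and on the rounding of fractional covers: see Pham's towers of minimum fragments \cite{Pham}, and the account by Fischer and Person \cite{FP} of OpenAI's proof of Talagrand's conjecture on expectation thresholds.

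What we have not found in earlier proofs is the use of the single set $M(L)$ for all rounds at once. After planting in a failing labelling, the time of planting is the hitting time, and the planted set is a majority of $M(L')$. So neither the round nor the size scale has to be specified or summed over.

This removes the second part of the earlier arguments. In \cite{MNSZ}, that part iterates a coupling, checks that the conditional laws remain spread, and combines the rounds by H\"older's inequality. In \cite{PP}, it builds a sequence of hypergraphs and adds up the costs of the fragments discarded from each. In \cite{TV}, it is an induction on a strengthened statement, with a division of the samples into good and bad. In \cite{RaoStory}, it uses Markov's inequality in each round, a sum of the losses, and concentration for the number of successful rounds. Here all that remains of it is the pigeonhole argument in the first paragraph of the proof of Lemma~\ref{l:plant}. Moreover, the calculation \eqref{e:first} is no harder than the estimate for one round in those proofs.

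\subsection{The Park--Pham theorem}

A collection $\sG$ of subsets of $X$ \emph{covers} $\sA$ if every member of $\sA$ contains a member of $\sG$. Lemma~\ref{l:plant} says that the plantable sets of a failing labelling cover $\sA$, and its proof makes no use of $\pi$. We therefore also obtain the theorem of \cite{PP}, in the following form.

\begin{theorem}\label{t:PP}
Let $k\ge1$, $R>1$, and $m=\lfloor\log(2k)\rfloor$. Let $\sA$ be a collection of subsets of $X$, each of size at most $k$, such that $\sum_{T\in\sG}R^{-|T|}\ge1/2$ for every cover $\sG$ of $\sA$. If $4m/R\le p\le1$, then $\bV\sim\Q_p$ contains a member of $\sA$ with probability at least $1-2m/(pR)\ge1/2$.
\end{theorem}

\begin{proof}
Whenever $\bL$ fails, the sum of $R^{-|T|}$ over its plantable sets is at least $1/2$. So \eqref{e:first} holds with its left-hand side halved. The rest of the proof of Theorem~\ref{t:quant} is unchanged.
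\end{proof}

For a nonempty $\sA$ with $\emptyset\notin\sA$, let $p_c$ be the density at which $\bV$ contains a member with probability $1/2$. Let $q_c$ be the largest $r$ such that some cover $\sG$ has $\sum_{T\in\sG}r^{|T|}\le1/2$. If all members have size at most $k$, then letting $1/R$ decrease to $q_c$ gives
\[
p_c\le4q_c\lfloor\log(2k)\rfloor
\]
(which is trivial if the right-hand side is at least $1$). For comparison, the bound stated in \cite{PV} is $4q_c\log(7k)$, while \cite{TV} obtains a slightly smaller leading constant, about $3.998$, as $k\to\infty$.

\subsection{Small failure probabilities}

It is known that density $O(\log(k/\epsilon)/R)$ suffices for failure probability $\epsilon\le1/2$; see \cite{RaoCoding,Bell}. Theorem~\ref{t:quant} by itself has a worse dependence on $\epsilon$, but a short additional induction recovers this rate.

\begin{theorem}
Let $k\ge1$ and $0<\epsilon<1$. Let $\sA$ be a collection of subsets of $X$, each of size at most $k$, which supports an $R$-spread probability measure. If $8\lceil\log(k/\epsilon)\rceil/R\le p\le1$, then $\bV\sim\Q_p$ contains a member of $\sA$ with probability at least $1-\epsilon$.
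\end{theorem}

\begin{proof}
Assume again that $\emptyset\notin\sA$, and fix $q=8/R$. For integers $0\le m\le1/q$, let $f_m$ be the probability that $\bV\sim\Q_{mq}$ contains no member of $\sA$. By monotonicity in $p$, it is enough to show that $f_m\le k2^{-m}$. This is trivial if $2^m\le k$, so suppose that $2^m>k$ and that the bound holds for all smaller indices.

In the proof of Lemma~\ref{l:plant}, choose the \emph{largest} $j$ with $|T_j|>n_j/2$. Then $|T_i|\ge n_{i+1}\ge2|T_{i+1}|$ for $j\le i<m$, and $|T_m|\ge1$. Hence $|T_j|\ge2^{m-j}\ge2(m-j)$. The new labelling has hitting time $j$, so the lemma and \eqref{e:first} remain valid if we add the condition $|T|\ge2(m-\tau)$ to the definition of a majority.

With $n=|M(\bL)|$, there are at most $2^{n-1}$ such majorities, and each contributes
\[
8^{-|T|}=4^{-|T|}\,2^{-|T|}\le2^{-(n+1)}\,4^{-(m-\tau)}
\]
to the last sum in \eqref{e:first}. Since $\PP(\tau=j)\le f_{j-1}\le k2^{-(j-1)}$, we obtain
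\[
f_m\le\frac14\sum_{j=1}^m4^{-(m-j)}\,k2^{-(j-1)}
=\frac{k2^{-m}}2\sum_{j=1}^m2^{-(m-j)}\le k2^{-m}\,.\qedhere
\]
\end{proof}

\subsection{The example of transversals}

A standard example (see \cite{ALWZ,BCW}) illustrates the definitions. Split $X$ into $k\ge2$ blocks of integer size $R\ge2$, and let $\sA$ consist of the sets with exactly one element in each block. The uniform measure on $\sA$ is $R$-spread. Here $\tau$ is the first time at which every block has been hit, and $M(L)$ has one element from each block that is first hit at time $\tau$. The number $n_j$ in Lemma~\ref{l:plant} counts the blocks missed by $V_{j-1}$, so the halving in the lemma corresponds to the progress of a coupon collector.

The probability that $\bV\sim\Q_p$ contains a member of $\sA$ is $(1-(1-p)^R)^k$. If $R\ge\ln k$ and $p=(\ln k)/(2R)$, then $(1-p)^R\ge e^{-2pR}=1/k$, and this probability is at most $1/e$. Thus the order $\log k$ in Theorem~\ref{t:main} cannot be improved.

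\end{document}
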